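\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bk}{\boldsymbol{k}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bz}{\boldsymbol{0}}

\begin{document}

\title{A short proof of oracle consistency for the adaptively weighted DPD-LASSO in ultra-high dimensional linear regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the oracle theorem of Ghosh, Jaenada and Pardo for sparse linear regression with the density power divergence (DPD) loss and a weighted LASSO penalty. We derive the estimation rate and the exact removal of the noise covariates, for both fixed and adaptive weights, from one elementary lemma about the score. The proof uses no symmetrization, contraction, chaining or convexity. It also dispenses with the covering number hypothesis whose removal those authors conjectured. The theorem as printed is false: the DPD loss is bounded, so the minimizer near the true parameter need not be global, and the constants and the probability bound also need correction. We prove the corrected theorem under the original growth conditions and justify each correction by a counterexample. A separate argument restores the global conclusion under two further conditions, which accommodate normal errors with SCAD weights.
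\end{abstract}

\noindent\textbf{Keywords:} Adaptive LASSO; density power divergence; oracle property; non-convex loss; random rounding.

\noindent\textbf{AMS Code:} Primary 62F35; secondary 62J07.

\section{Introduction}

Our setting is the linear regression model
\begin{equation}\label{model}
\bs y=\X\bb_0+\bs\varepsilon ,
\end{equation}
with a fixed $n\times p$ design matrix $\X=(\x_1,\ldots,\x_n)^T$ and independent errors having a known density $f$. The dimension $p$ tends to infinity with $\log p=o(n)$, and only $s$ entries of $\bb_0$ are non-zero.

The LASSO of Tibshirani \cite{Tib} and its adaptive version by Zou \cite{Zou} select variables in this model, but their squared error loss is sensitive to outliers. Fan, Fan and Barut \cite{FFB} replaced it by the quantile loss and proved an oracle property for the weighted $\ell_1$-penalty. Ghosh and Majumdar \cite{GM} instead used the density power divergence (DPD) of Basu et al.\ \cite{BHHJ}, with non-concave penalties. Ghosh, Jaenada and Pardo \cite{GJP} then combined the DPD loss with the weighted $\ell_1$-penalty. Their main result (Theorem 4.2, extended to adaptive weights in Theorem 4.5) asserts that, with probability $1-O(n^{-cs})$, some global minimizer of the objective function vanishes on all noise covariates and attains the oracle rate on the others.

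The proof in \cite{GJP} follows \cite{FFB}, and these are the closest earlier works. They control the loss by symmetrization and Massart's inequality, and localize the estimator by convexity. They then split the score into three terms, one of which needs covering numbers at many scales and a chaining bound. Both steps are repeated for adaptive weights. For the DPD loss the covering number bound is left as an extra hypothesis, which Remark A.3 of \cite{GJP} conjectures to be unnecessary. Among related results for non-convex robust losses, Loh \cite{Loh} obtains oracle properties of local solutions through restricted strong convexity, and Beyhum and Portier \cite{BP} obtain rates for global minimizers under random designs when $\lambda_n\|\bb_0\|_1\to0$.

The contributions of this paper are as follows.
\begin{itemize}
\item We replace the two empirical process arguments by a single lemma, which linearizes the score in an arbitrary fixed direction. Along the signal columns it gives the rate, and along the noise columns it gives sparsity. The lemma does not involve the weights, so the adaptive case needs no further probability estimate. The only concentration result we quote is the bounded differences inequality, and no covering number hypothesis is made.

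\item We do not prove the statement of \cite{GJP} verbatim, because it is false. Three corrections are needed: the minimizer is in general only local, the constants need lower bounds, and the failure probability can exceed $O(n^{-cs})$. The growth conditions and the rate are unchanged. If convexity is granted, as it is in \cite{GJP}, our minimizer is global.

\item As a supplement, not needed for the main proof, we give conditions under which every global minimizer of the actual, non-convex, objective function has the oracle property.
\end{itemize}

The ingredients are known. Minimizing over the true support and then checking the other coordinates is the primal--dual witness method \cite{Wai,FL,Loh}. Uniform linearization of the score is classical for M-estimators \cite{Wel,HS}. Random rounding goes back to Maurey and to Raghavan and Thompson \cite{RT}; we use it to build a net in the manner of Klartag and Livshyts \cite{KL}. The weighted union bound in the supplement follows the analysis of $\ell_1$-penalties by Barron and Luo \cite{BL}.

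Section \ref{sec:def} defines the estimator, Section \ref{sec:oracle} states the theorems, and Section \ref{sec:ex} gives the counterexamples. The proofs are in the Appendix. The influence function and asymptotic normality results of \cite{GJP} are not treated here.

\section{The density power divergence loss and the weighted LASSO penalty}\label{sec:def}

Fix $\gamma>0$ and, as in \cite[Section 4]{GJP}, let the error scale be known and equal to one. Put
\[
\rho(t)=-\frac{1+\gamma}{\gamma}f^\gamma(t),\qquad \psi=\rho'.
\]
Up to an additive constant, the objective function of the adaptively weighted DPD-LASSO (AW-DPD-LASSO) with weights $w_j\ge0$ is
\[
Q_{\w}(\bb)=L_n(\bb)+\lambda_n\sum_{j=1}^p w_j|\beta_j|,
\qquad L_n(\bb)=\frac1n\sum_{i=1}^n\rho(y_i-\x_i^T\bb).
\]
Let the true support be $\{1,\ldots,s\}$, with $s\geq1$. Split $\bb=(\bb_1,\bb_2)$, $\bb_0=(\bb_{10},\bz)$, $\w=(\w_0,\w_1)$ and $\X=[\X_1:\X_2]$ accordingly, and let $\x_{1i}^T$ be the $i$-th row of $\X_1$. Every column of $\X$ has $\ell_2$-norm $\sqrt n$, so that $\kappa_n=\max_{i,j}|x_{ij}|\ge1$. We write
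\[
\omega_n=\lambda_n\|\w_0\|_2,\qquad \mu_n=\lambda_n\min_{j>s}w_j,\qquad
\delta_n=\sqrt{s(\log n)/n}+\omega_n .
\]

\section{Oracle Consistency}\label{sec:oracle}

The assumptions below are those of \cite{GJP}, with the same labels.
\begin{itemize}
\item[(A1)] $f^\gamma$ is Lipschitz; thus $|\psi|\le L$ for a constant $L$.
\item[(A2)] The eigenvalues of $n^{-1}\X_1^T\X_1$ lie in $[c_0,c_0^{-1}]$ for a constant $c_0>0$, and $\kappa_n=o(\sqrt n/s)$.
\item[(A3)] $h=E\psi'(\varepsilon_1)$ is finite and positive.
\item[(A4)] $\psi''$ exists, and $E|\psi''(\varepsilon_1+t)|\le K$ for $|t|\le t_0$, where $K,t_0>0$ are constants.
\item[(A5)] $h\,\|n^{-1}\X_2^T\X_1\|_{2,\infty}<\mu_n/(2C_1\delta_n)$ for a constant $C_1$, where $\|\bs A\|_{2,\infty}=\max_{\|\bv\|_2=1}\|\bs A\bv\|_\infty$.
\end{itemize}

\begin{remark}[Reading of the original assumptions]
In \cite{GJP} the columns are said to have $\ell_1$-norm $\sqrt n$. Their squared $\ell_2$-norms would then be at most $\kappa_n\sqrt n=o(n)$, contradicting (A2), so we use the normalization of \cite{FFB}. We give their matrix $\bs H_\gamma^{(2)}$ the sign that makes $n^{-1}\X^T\bs H^{(2)}_\gamma\X$ the Hessian of $L_n$. Their (A4) bounds the expected third partial derivatives of the summands of $L_n$, and we understand these as absolute moments. Varying the first coefficient in a row with $|x_{i1}|\ge1$ then gives the form above.
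\end{remark}

\subsection{The estimator with fixed weights}

The following is the corrected form of Theorem 4.2 of \cite{GJP}. Let $\ell_n\to\infty$ be any sequence with $\ell_n\le\log n$ and $\kappa_n^2s^2\ell_n=o(n)$. Such a sequence always exists by (A2).

\begin{theorem}\label{thm:main}
Assume (A1)--(A5), $\lambda_n>2\sqrt{(c+1)(\log p)/n}$, $\min_{j>s}w_j>c_3$, and
\begin{equation}\label{growth}
\lambda_n\|\w_0\|_2\,\kappa_n\max\{\sqrt s,\|\w_0\|_2\}\to0,\qquad
\delta_ns^{3/2}\kappa_n^2(\log_2n)^2=o(n\lambda_n^2),
\end{equation}
where the positive constants satisfy $C_1\ge4/(c_0h)$ and $c_3^2(c+1)>18L^2$. Then, for some $c'>0$, with probability
\begin{equation}\label{prob}
1-O\big(e^{-c's\ell_n}+e^{-c'n\mu_n^2}\big)
\end{equation}
the function $Q_{\w}$ has a local minimizer $\widehat\bb$ in $\mathbb R^p$ such that
\begin{equation}\label{concl}
\|\widehat\bb_1-\bb_{10}\|_2\le C_1\delta_n\qquad\text{and}\qquad\widehat\bb_2=\bz .
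\end{equation}
On the same event this holds for $Q_{\w'}$, simultaneously for all non-negative $\w'$ with
\begin{equation}\label{class}
\lambda_n\|\w'_0\|_2\le\omega_n,\qquad \lambda_n\min_{j>s}w'_j\ge\mu_n/2 .
\end{equation}
\end{theorem}

The probability (\ref{prob}) always tends to one. It has the printed form $1-O(n^{-cs})$, for some $c>0$, when $\kappa_n^2s^2\log n=o(n)$ and $s\log n=O(n\mu_n^2)$.

\begin{remark}[The role of convexity]
The proof uses only that $\psi$ is bounded and continuous and satisfies (\ref{facts}) below. It therefore applies to any convex loss with these properties, and there $\widehat\bb$ is a global minimizer and hence also an oracle estimator, that is, a minimizer over $\{\bb_2=\bz\}$. This is how \cite{GJP} reaches its global conclusion. A DPD loss, however, is bounded and non-constant, so it is never convex.
\end{remark}

\subsection{The estimator with adaptive weights}

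Now let $\widehat w_j=w(|\widetilde\beta_j|)$ for an initial estimator $\widetilde\bb$, and put $w_j^*=w(|\beta_{0j}|)$.
\begin{itemize}
\item[(A7)] With probability tending to one, $\|\widetilde\bb-\bb_0\|_2\le\epsilon_n:=C_2\sqrt{s(\log p)/n}$.
\item[(A8)] $w:[0,\infty)\to[0,\infty)$ is non-increasing and $c_5$-Lipschitz, and $w(\epsilon_n)>w(0)/2$ for large $n$.
\end{itemize}
Let $\delta_n^*=\sqrt{s(\log n)/n}+\lambda_n(\|\w_0^*\|_2+c_5\epsilon_n)$. The next result is the corrected Theorem 4.5 of \cite{GJP}.

\begin{theorem}\label{thm:adapt}
Let the hypotheses of Theorem \ref{thm:main} hold for $\w^*$, with $\delta_n^*$ in place of $\delta_n$. Assume also (A7), (A8) and $\lambda_ns\kappa_n\sqrt{(\log p)/n}\to0$. Then, with probability tending to one, $Q_{\widehat\w}$ has a local minimizer with $\|\widehat\bb_1-\bb_{10}\|_2\le C_1\delta_n^*$ and $\widehat\bb_2=\bz$.
\end{theorem}

\subsection{Global minimizers of the non-convex objective function}

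A bounded loss cannot compensate for a large penalty at $\bb_0$, so a global statement must restrict that penalty. We use the following conditions.
\begin{itemize}
\item[(B1)] $\psi'$ and $\psi''$ are bounded. This holds for normal, logistic and Student errors.
\item[(B2)] $\lambda_n\sum_{j\le s}w_j|\beta_{0j}|\le B_n$, where $\kappa_n^2\,(s+\delta_n^2/\mu_n^2)\,(B_n+\delta_n^2)\to0$.
\end{itemize}

\begin{theorem}\label{thm:global}
There is a constant $C_*$, depending only on $f,\gamma,c_0$, with the following property. Let the hypotheses of Theorem \ref{thm:main} hold with $C_1\ge C_*$ and $\mu_n\ge C_*\sqrt{(\log p)/n}$, and assume (B1) and (B2). Then, for some $c'>0$, with probability $1-O(n^{-c's}+e^{-c'n\mu_n^2})$, the function $Q_{\w}$ attains its minimum over $\mathbb R^p$ and every global minimizer satisfies (\ref{concl}). The same event serves for all $\w'$ that satisfy (\ref{class}) and $\lambda_n\sum_{j\le s}w'_j|\beta_{0j}|\le B_n$.
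\end{theorem}

For instance, the SCAD weight function equals $1$ on $[0,\lambda_n]$ and $0$ on $[a\lambda_n,\infty)$. Suppose that (A7) holds, $\lambda_n\ge\epsilon_n$ and $\min_{j\le s}|\beta_{0j}|\ge(a+1)\lambda_n$. With probability tending to one, the estimated weights are then $0$ on the true support and $1$ elsewhere. For these weights $B_n=0$, and by (\ref{rates}) below (B2) reduces to $\kappa_n^2s^2\log n=o(n)$.

\section{Counterexamples to the uncorrected statement}\label{sec:ex}

Normal and logistic errors satisfy (A1), (A3) and (A4), with $h=(1+\gamma)\int f^{\gamma-1}(f')^2$. In each example below $\X_2^T\X_1=\bz$, so (A5) holds for every $C_1$. Conditions (A2) and (\ref{growth}) follow by substitution.

\begin{example}[The minimizer need not be global, and $C_1$ cannot be arbitrary]
Take normal errors, $n$ even, $s=1$, $p=\lceil e^{\sqrt n}\rceil$, $\lambda_n=n^{-1/8}$ and all weights equal to one. Let the first column consist of ones, and let the others be $\pm1$ vectors with sum zero. Put $\Lambda=\sup\rho-\inf\rho$ and $\beta_{01}=2\Lambda/\lambda_n$. For large $n$ and every sample, each $\bb$ with $|\beta_1-\beta_{01}|\le1$ satisfies
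\[
Q_{\w}(\bb)-Q_{\w}(\bz)\ge-\Lambda+(2\Lambda-\lambda_n)>0 .
\]
So no global minimizer satisfies (\ref{concl}), whatever the constants. The choices $w\equiv1$ and $\widetilde\bb=(\bar y,0,\ldots,0)$ refute the adaptive version as well. Since $\delta_n\sim\lambda_n=\mu_n$, the example also shows that convergence to zero in (B2) cannot be relaxed to boundedness.

Moreover, a local minimizer $(\beta_{01}+v,\bz)$ with $|v|\le1$ has $|\partial_1L_n|=\lambda_n$. This forces $\|\psi'\|_\infty|v|\ge\lambda_n-O_P(n^{-1/2})$, so even the local statement fails if $C_1<1/\|\psi'\|_\infty$.
\end{example}

\begin{example}[The second term in (\ref{prob}) and the lower bound on $c_3^2(c+1)$]
Take normal errors, $n=2^{8k}$, $s=n^{1/8}$ and $p=n^2$. Let $\X_1$ have orthogonal columns, with entries $\pm\sqrt2$ in the first $n/2$ rows and $0$ in the rest. Divide the last $n/2$ rows into $s$ equal blocks. Let each column of $\X_2$ be $\sqrt{2s}$ times the indicator of a block, with every block used. For a constant $A>0$, put $\lambda_n=3\sqrt{(\log p)/n}$, $\w_0=\bz$ and $w_j=\sqrt A/3$ for $j>s$.

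On $\{\bb_2=\bz\}$ the derivatives $\partial_jL_n=-n^{-1}\sum_ix_{ij}\psi(\varepsilon_i)$, $j>s$, do not depend on $\bb_1$. If one of them exceeds $\mu_n$ in absolute value, no local minimizer has $\bb_2=\bz$. Put $\sigma^2=E\psi^2(\varepsilon_1)$. By Cram\'er's moderate deviation theorem, a standardized sum of $m$ bounded i.i.d.\ variables exceeds $x$ with probability $e^{-(1+o(1))x^2/2}$ when $x\to\infty$ and $x=o(\sqrt m)$. The $s$ blocks therefore cause failure independently, each with probability $n^{-A/\sigma^2+o(1)}$. For no $A$ is this $O(n^{-cs})$. For $A<\sigma^2/8$, some block causes failure with probability tending to one.
\end{example}

\begin{example}[$\ell_n$ cannot always be $\log n$]
Take logistic errors, $s=1$, $p=n^2$, $\lambda_n=n^{-1/8}$, weight $0$ on the first coefficient and weight $1$ on the others. With $m=2\lceil\log\log n\rceil$, let the first column equal $\sqrt{n/m}$ in the first $m$ rows and $0$ in the rest. Let the other columns be $\pm1$ vectors orthogonal to it. With probability $\exp\{-O(\sqrt{m\log n})\}=n^{-o(1)}$, all of $\varepsilon_1,\ldots,\varepsilon_m$ exceed $C_1\sqrt{(\log n)/m}$. Since $\psi>0$ on $(0,\infty)$, we then have $\partial_1Q_{\w}<0$ at every point satisfying (\ref{concl}).
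\end{example}

\section{Conclusions}

The oracle property of the AW-DPD-LASSO follows from one linearization of the score on an $s$-dimensional ball. Only a mean has to be estimated, because the boundedness of $\psi$ supplies the tail bound needed for exponentially many covariates. Under the original growth conditions the property concerns a local minimizer. It extends to global minimizers when the loss is smooth and the penalty at the true parameter is small, as in (B1) and (B2).

\begin{thebibliography}{99}
\bibitem{BL} A.~R. Barron and X. Luo. MDL procedures with $\ell_1$ penalty and their statistical risk. \emph{Workshop on Information Theoretic Methods in Science and Engineering}, 2008.
\bibitem{BHHJ} A. Basu, I.~R. Harris, N.~L. Hjort and M.~C. Jones. Robust and efficient estimation by minimising a density power divergence. \emph{Biometrika} 85, 1998.
\bibitem{BP} J. Beyhum and F. Portier. High-dimensional nonconvex LASSO-type M-estimators. arXiv:2204.05792.
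\bibitem{FFB} J. Fan, Y. Fan and E. Barut. Adaptive robust variable selection. \emph{Ann. Statist.} 42, 324--351, 2014.
\bibitem{FL} J. Fan and J. Lv. Nonconcave penalized likelihood with NP-dimensionality. \emph{IEEE Trans. Inform. Theory} 57, 2011.
\bibitem{GJP} A. Ghosh, M. Jaenada and L. Pardo. Robust adaptive variable selection in ultra-high dimensional linear regression models. \emph{J. Stat. Comput. Simul.}; arXiv:2004.05470.
\bibitem{GM} A. Ghosh and S. Majumdar. Ultrahigh-dimensional robust and efficient sparse regression using non-concave penalized density power divergence. arXiv:1802.04906.
\bibitem{HS} X. He and Q.-M. Shao. On parameters of increasing dimensions. \emph{J. Multivariate Anal.} 73, 2000.
\bibitem{KL} B. Klartag and G.~V. Livshyts. The lower bound for Koldobsky's slicing inequality via random rounding. arXiv:1810.06189.
\bibitem{Loh} P.-L. Loh. Statistical consistency and asymptotic normality for high-dimensional robust M-estimators. \emph{Ann. Statist.} 45, 2017.
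\bibitem{McD} C. McDiarmid. On the method of bounded differences. \emph{Surveys in Combinatorics}, Cambridge University Press, 1989.
\bibitem{RT} P. Raghavan and C.~D. Thompson. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. \emph{Combinatorica} 7, 1987.
\bibitem{Tib} R. Tibshirani. Regression shrinkage and selection via the lasso. \emph{J. Roy. Statist. Soc. B} 58, 1996.
\bibitem{Wai} M.~J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \emph{IEEE Trans. Inform. Theory} 55, 2009.
\bibitem{Wel} A.~H. Welsh. On M-processes and M-estimation. \emph{Ann. Statist.} 17, 1989.
\bibitem{Zou} H. Zou. The adaptive lasso and its oracle properties. \emph{J. Amer. Statist. Assoc.} 101, 2006.
\end{thebibliography}

\appendix
\section{Proofs of the theorems}

Throughout, $n$ is large and $C$ denotes constants depending only on $f,\gamma,c_0$. We drop the subscript $n$ from $\kappa_n,\omega_n,\mu_n,\delta_n,\ell_n$ and put $q=s(\log n)/n$. We use the bounded differences inequality \cite{McD}: if a function $Z$ of independent variables changes by at most $b_i$ when only the $i$-th variable changes, then $P(Z\ge EZ+t)\le\exp(-2t^2/\sum_ib_i^2)$ for $t>0$.

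\subsection{Proof of Theorem \ref{thm:main}}

The function $f^{1+\gamma}$ has the integrable derivative $-\psi f$. It therefore has limits at $\pm\infty$, and these are zero because $f$ is a density. Hence $E\psi(\varepsilon_i)=0$. By (A3) and (A4), the variables $M_i=|\psi'(\varepsilon_i)|+\int_{-t_0}^{t_0}|\psi''(\varepsilon_i+t)|\,dt$ have finite mean. Taylor's formula gives, for $|t|,|t'|\le t_0$,
\begin{equation}\label{facts}
|\psi(\varepsilon_i-t)-\psi(\varepsilon_i-t')|\le M_i|t-t'|,\qquad
|E\psi(\varepsilon_i-t)+ht|\le Kt^2/2 .
\end{equation}
For $\bv\in\mathbb R^s$ define $\be(\bv)\in\mathbb R^n$ by $e_i(\bv)=\psi(\varepsilon_i-\x_{1i}^T\bv)+h\,\x_{1i}^T\bv$. Then
\begin{equation}\label{grad}
\nabla L_n(\bb_{10}+\bv,\bz)=h\,n^{-1}\X^T\X_1\bv-n^{-1}\X^T\be(\bv).
\end{equation}
We bound the last term one direction at a time.

\begin{lemma}\label{lem}
Let $r>0$ satisfy $2\kappa\sqrt s\,r\le t_0$. For $\ba\in\mathbb R^n$ with $\|\ba\|_2^2\le n$ and $\|\ba\|_\infty\le b$, put $Z(\ba)=\sup_{\|\bv\|_2\le r}n^{-1}\ba^T\be(\bv)$. Then, for $t>0$, $0<\eta\le1$ and $d=(s/n)\log(23/\eta)$,
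\[
P\big(Z(\ba)\ge EZ(\ba)+t\big)\le e^{-nt^2/(2L^2)},\qquad
EZ(\ba)\le C\big(\eta r+br^2+bd+\sqrt{brd}\big).
\]
\end{lemma}

\begin{proof}
Changing $\varepsilon_i$ moves $Z(\ba)$ by at most $2L|a_i|/n$, which gives the first bound.

Put $W(\bv)=n^{-1}\ba^T\{\be(\bv)-\be(\bz)\}$. Since $E\be(\bz)=\bz$, we have $EZ(\ba)=E\sup_{\|\bv\|_2\le r}W(\bv)$. Let $\mathcal G$ be the set of points $(\eta r/\sqrt s)\bk$, $\bk\in\mathbb Z^s$, of Euclidean norm at most $2r$. These have $\|\bk\|_1\le2s/\eta$, so
\[
|\mathcal G|\le\sum_{\bk\in\mathbb Z^s}e^{2s-\eta\|\bk\|_1}\le e^{2s}(1+2/\eta)^s\le e^{nd}.
\]
Given $\|\bv\|_2\le r$, round its coordinates independently to adjacent multiples of $\eta r/\sqrt s$, preserving their means, and write $\widetilde E$ for the average over this rounding. The result $\widetilde\bv$ lies in $\mathcal G$. Since variances add, $\widetilde E|\x_{1i}^T(\widetilde\bv-\bv)|\le\eta r\|\x_{1i}\|_2/\sqrt s$. The linear part of $W$ is unchanged on average, so (\ref{facts}) gives
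\[
W(\bv)\le\max_{\mathcal G}W+\frac{\eta r}{n\sqrt s}\sum_iM_i|a_i|\,\|\x_{1i}\|_2 .
\]
The last term has mean at most $\eta r\,EM_1$, by Cauchy--Schwarz and $\sum_i\|\x_{1i}\|_2^2=ns$.

For $\bv\in\mathcal G$ put $\bu=\X_1\bv$ and $\zeta_i=a_i\{\psi(\varepsilon_i-u_i)-\psi(\varepsilon_i)\}$. Then $\|\bu\|_\infty\le t_0$, $\|\bu\|_2^2\le4nr^2/c_0$ and $|\zeta_i|\le2Lb$. By (\ref{facts}),
\[
\sum_i(E\zeta_i+ha_iu_i)\le Cnbr^2,\qquad
\sum_iE\zeta_i^2\le2L\,EM_1\sum_ia_i^2|u_i|\le Cnbr .
\]
As $e^x\le1+x+x^2$ for $|x|\le1$, we get $Ee^{n\theta W(\bv)}\le\exp\{Cn(\theta br^2+\theta^2br)\}$ for $0<\theta\le1/(2Lb)$. By Jensen's inequality,
\[
E\max_{\mathcal G}W\le\frac1{n\theta}\log\sum_{\bv\in\mathcal G}Ee^{n\theta W(\bv)}\le\frac d\theta+C(br^2+\theta br).
\]
The choice $1/\theta=2Lb+\sqrt{br/d}$ finishes the proof.
\end{proof}

\begin{proof}[Proof of the theorem]
Take $r=\frac12C_1(\sqrt{s\ell/n}+\omega)\le\frac12C_1\delta$. Since $\mu>c_3\lambda_n$, condition (\ref{growth}) gives $\kappa\sqrt s\,\omega\to0$, $\kappa\omega^2=o(\mu)$ and $\kappa^2\delta q=o(\mu^2)$. By (A2) we have $q\to0$, so $q\le\delta$ and hence $\kappa q=o(\mu)$. Therefore
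\begin{equation}\label{rates}
\kappa\sqrt s\,r\to0,\qquad\kappa\delta^2=o(\mu),\qquad\kappa\delta q=o(\mu^2).
\end{equation}

\emph{Signal directions.} Let $\mathcal U$ be a $\frac12$-net of the unit sphere of $\mathbb R^s$ with at most $5^s$ points, so that $\|\bs z\|_2\le2\max_{\bu\in\mathcal U}\bu^T\bs z$ for all $\bs z$. Apply the lemma to $\ba=\sqrt{c_0}\X_1\bu$, $\bu\in\mathcal U$, with $b=\kappa\sqrt s$ and $\eta=1/\ell$. Here $br\to0$ and $d=o(r^2)$, so $EZ(\ba)=o(r)$ uniformly in $\bu$. Take $t=hc_0^{3/2}r/5$. Outside an event of probability $5^se^{-nt^2/(2L^2)}\le e^{-c's\ell}$, all these $Z(\ba)$ are below $hc_0^{3/2}r/4$, and thus $\|n^{-1}\X_1^T\be(\bv)\|_2<hc_0r/2$ for $\|\bv\|_2\le r$. By (\ref{grad}), (A2) and $C_1\ge4/(c_0h)$,
\begin{equation}\label{signal}
\bv^T\nabla_{\bb_1}L_n(\bb_{10}+\bv,\bz)>hc_0r^2/2\ge\omega r\qquad\text{whenever }\|\bv\|_2=r .
\end{equation}

\emph{Noise directions.} Apply the lemma to the columns of $\pm\X_2$, with $b=\kappa$ and $\eta=1/n$. Here $d\le2q$ and $\eta r\le q$, so $EZ(\ba)=O(\kappa\delta^2+\sqrt{\kappa\delta q})=o(\mu)$ uniformly. Take $t=\mu/6$. All these $Z(\ba)$ are at most $\mu/5$ outside an event of probability $2pe^{-n\mu^2/(72L^2)}$. This is at most $2e^{-c'n\mu^2}$, because $c_3^2(c+1)>18L^2$. By (\ref{grad}) and (A5),
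\begin{equation}\label{noise}
\max_{j>s}|\partial_jL_n(\bb_{10}+\bv,\bz)|\le\frac\mu4+\frac\mu5<\frac\mu2\qquad\text{whenever }\|\bv\|_2\le r .
\end{equation}

\emph{Conclusion.} Suppose that (\ref{signal}) and (\ref{noise}) hold, and let $\w'$ satisfy (\ref{class}). Let $\widehat\bv$ minimize $Q_{\w'}(\bb_{10}+\bv,\bz)$ over $\|\bv\|_2\le r$, and put $\widehat\bb=(\bb_{10}+\widehat\bv,\bz)$. The penalty is $\omega$-Lipschitz in $\bv$, so by (\ref{signal}) a small radial step inward from any boundary point lowers the objective function. Hence $\|\widehat\bv\|_2<r$. By (\ref{noise}) and continuity, $|\partial_jL_n|<\lambda_nw_j'$ for all $j>s$ in a ball around $\widehat\bb$. For $\bb$ near $\widehat\bb$ it follows that
\[
Q_{\w'}(\bb_1,\bb_2)\ge Q_{\w'}(\bb_1,\bz)\ge Q_{\w'}(\widehat\bb).
\]
So $\widehat\bb$ is a local minimizer satisfying (\ref{concl}).
\end{proof}

\subsection{Proof of Theorem \ref{thm:adapt}}

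Choose fixed weights $\w$ with $\|\w_0\|_2=\|\w_0^*\|_2+c_5\epsilon_n$ and $w_j=w(0)$ for $j>s$, so that $\delta_n=\delta_n^*$. They satisfy (\ref{growth}), because $\lambda_n\kappa\sqrt s\,\epsilon_n\to0$ and $\epsilon_n=o(\sqrt s)$. On the event in (A7), Assumption (A8) gives $\|\widehat\w_0\|_2\le\|\w_0\|_2$ and $\widehat w_j\ge w(\epsilon_n)>w(0)/2$ for $j>s$. Thus $\widehat\w$ satisfies (\ref{class}), and Theorem \ref{thm:main} applies. \qed

\subsection{Proof of Theorem \ref{thm:global}}

Put $\phi(t)=t^2/(1+t^2)$ and $\nu=\sqrt{(\log p)/n}$. We first bound the loss from below on all of $\mathbb R^p$.

\begin{lemma}\label{lem:global}
There are $\alpha,C_0>0$, depending only on $f$ and $\gamma$, such that with probability at least $1-4n^{-s}$, for all $\bb\in\mathbb R^p$ and $\bu=\X(\bb-\bb_0)$,
\[
L_n(\bb)-L_n(\bb_0)\ge\frac\alpha n\sum_i\phi(u_i)-C_0\big(q+\nu\|\bb_2\|_1\big).
\]
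\end{lemma}

\begin{proof}
Recall that $f$ is bounded and vanishes at $\pm\infty$. The continuous function
\[
E\{\rho(\varepsilon_1-t)-\rho(\varepsilon_1)\}=\frac{1+\gamma}\gamma\int\{f^\gamma(x)-f^\gamma(x-t)\}f(x)\,dx
\]
is positive for $t\ne0$ by H\"older's inequality. It is asymptotic to $ht^2/2$ at $0$ by (\ref{facts}), and it has a positive limit at $\pm\infty$. So it is at least $2\alpha\phi(t)$ for some $\alpha>0$. Put $\xi_i(t)=\rho(\varepsilon_i-t)-\rho(\varepsilon_i)-\alpha\phi(t)$. Then $E\xi_i(t)\ge\alpha\phi(t)$ and $\xi_i(t)^2\le C\phi(t)$. By bounded convergence there is an integer $T$ for which $\xi_i(\infty):=\inf_{|t|\ge T}\xi_i(t)$ has positive mean. Using $e^x\le1+x+x^2$ again, we find $\theta>0$ with $Ee^{-\theta\xi_i(t)}\le1$ for all $t\in\mathbb R\cup\{\infty\}$. For fixed $t_1,\ldots,t_n$ in this set, Markov's inequality gives
\begin{equation}\label{markov}
P\Big(\theta\sum_i\xi_i(t_i)\le-x\Big)\le e^{-x}.
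\end{equation}

Let $[t]=\lfloor nt\rfloor/n$ for $-T\le t<T$, and $[t]=\infty$ otherwise, so that $\xi_i(t)\ge\xi_i([t])-C/n$. Fix $\bb_2=\nu\bk$ with $\bk\in\mathbb Z^{p-s}$. The vector $([u_i])_{i\le n}$ is determined by the membership of $\bb_1$ in $m=n(2nT+1)$ half-spaces of $\mathbb R^s$. By the usual count of cells in a hyperplane arrangement, it takes at most $(m+1)^s\le n^{3s}$ values. Apply (\ref{markov}) to each value, with $x=4s\log n+2\|\bk\|_1\log p$, and note that
\[
\sum_{\bk}p^{-2\|\bk\|_1}\le\Big(1+\frac2{p^2-1}\Big)^p\le4 .
\]
With probability at least $1-4n^{-s}$ we obtain
\begin{equation}\label{lattice}
\frac1n\sum_i\xi_i(u_i)\ge-C(q+\nu\|\bb_2\|_1)\qquad\text{for all }\bb_1\in\mathbb R^s,\ \bb_2\in\nu\mathbb Z^{p-s}.
\end{equation}

For general $\bb_2$, round its coordinates independently to adjacent multiples of $\nu$, preserving their means. The $\ell_1$-norm is preserved on average, and the $j$-th coordinate has variance at most $\nu|\beta_j|$. By (B1), $|\xi_i''|\le C$. Since the columns have norm $\sqrt n$, Taylor's formula shows that the average of the left side of (\ref{lattice}) over the rounding differs from its value at $\bb$ by at most $C\nu\|\bb_2\|_1$. Averaging (\ref{lattice}) proves the lemma.
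\end{proof}

\begin{proof}[Proof of the theorem]
By (B2) we may take $\ell=\log n$, so that $r=C_1\delta/2$. We work on the event where (\ref{noise}) and Lemma \ref{lem:global} hold and where
\begin{equation}\label{hess}
\max_{j,k}\Big|\frac1n\sum_ix_{ij}x_{ik}\{\psi'(\varepsilon_i)-h\}\Big|\le\kappa\mu .
\end{equation}
By bounded differences, (\ref{hess}) fails with probability at most $2p^2\exp\{-n\mu^2/(2\|\psi'\|_\infty^2)\}$. For $C_*$ large, the event has the stated probability, and also $C_0\nu\le\mu/4$ and $r\ge\delta$.

Let $\w'$ be as in the theorem, and let $Q_{\w'}(\bb)\le Q_{\w'}(\bb_0)$. Put $\bv=\bb_1-\bb_{10}$ and $\bu=\X(\bb-\bb_0)$. Lemma \ref{lem:global} gives
\begin{equation}\label{basic}
\frac\alpha n\sum_i\phi(u_i)+\frac\mu4\|\bb_2\|_1\le C_0\delta^2+\min\{B_n,\delta\|\bv\|_2\}.
\end{equation}

\emph{Localization.} Suppose that $\|\bv\|_2\ge r$. The right side of (\ref{basic}) is then at most $(C_0+1)\delta\|\bv\|_2$, so $\|\bb_2\|_1\le C'\delta\|\bv\|_2/\mu$ with $C'=4(C_0+1)$. Define $R$ by $R^{-1}=\kappa(\sqrt s+C'\delta/\mu)$. Then $\|\bu\|_\infty\le\|\bv\|_2/R$, and for $C_*$ large, (A2) and (A5) give
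\[
\frac{\|\bu\|_2^2}n\ge c_0\|\bv\|_2^2-\frac2n|\bb_2^T\X_2^T\X_1\bv|
\ge\Big(c_0-\frac{C'}{hC_1}\Big)\|\bv\|_2^2\ge\frac{c_0}2\|\bv\|_2^2 .
\]
Hence $n^{-1}\sum_i\phi(u_i)\ge\frac14c_0\min\{\|\bv\|_2^2,R^2\}$. If $\|\bv\|_2\ge R$, this contradicts (\ref{basic}), because $B_n+\delta^2=o(R^2)$ by (B2). Otherwise (\ref{basic}) gives $\|\bv\|_2\le C'\delta/(\alpha c_0)$, which is less than $r$ for $C_*$ large. So $\|\bv\|_2<r$.

Now (\ref{basic}) and (\ref{rates}) yield $\kappa\|\bb_2\|_1=O(\kappa\delta^2/\mu)=o(1)$, uniformly in $\bb$ and $\w'$. In particular the set $\{Q_{\w'}\le Q_{\w'}(\bb_0)\}$ is compact, and a global minimizer exists.

\emph{Sparsity.} Put $\bs z=\X_2\bb_2$. Taylor's formula gives
\[
L_n(\bb)-L_n(\bb_1,\bz)=\bb_2^T\nabla_{\bb_2}L_n(\bb_1,\bz)+\frac1{2n}\sum_i\psi'(\varepsilon_i-t_i)z_i^2,
\]
with $|t_i|\le\kappa\sqrt s\,r+\kappa\|\bb_2\|_1=o(1)$. Since $\psi''$ is bounded, $\psi'(\varepsilon_i-t_i)\ge\psi'(\varepsilon_i)-h$. By (\ref{noise}) and (\ref{hess}),
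\[
Q_{\w'}(\bb)-Q_{\w'}(\bb_1,\bz)\ge\mu\|\bb_2\|_1\Big(\frac1{20}-\frac{\kappa\|\bb_2\|_1}2\Big),
\]
which is positive unless $\bb_2=\bz$. Every global minimizer therefore satisfies (\ref{concl}).
\end{proof}

\end{document}
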